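\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[An elementary proof of optimal rotor stabilization]
{Optimal rotor balancing:\\ an elementary proof of stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A rigid rotor turns at constant speed. It carries two balancing heads, with
two movable masses each. The masses are driven by an optimal control in
infinite time. Gnuffi, Pighin and Sakamoto proved that optimal motions exist,
solve the Euler-Lagrange equations and converge to a steady optimum. The
convergence is exponential if each head is strictly below its balancing
threshold. A short self-contained proof of this result is given. Neither the
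\L ojasiewicz inequality nor the Stable Manifold Theorem is used: the
exponential estimate comes from differentiating the Euler-Lagrange equations
and completing a square. The same computation gives an explicit exponential
rate whenever no head is exactly at its threshold. At the threshold,
exponential convergence fails for some initial configurations.
\end{abstract}

\maketitle

\section{Introduction}

A rotor with unevenly distributed mass loads its axle and makes it vibrate.
The load can be reduced while the machine is running, by displacing masses
that turn with the rotor. This note is about the long time behavior of those
masses when they are moved optimally.

Active balancing has been studied for many kinds of machines, from
accelerating rigid rotors \cite{ZS} to rotating payloads on spacecraft
\cite{MIL}. Gnuffi, Pighin and Sakamoto \cite{GPS} posed it as a problem of
the Calculus of Variations on a half-line. Their main result
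\cite[Proposition 1]{GPS} gives the existence and smoothness of optimal
trajectories, their convergence to a steady optimum and, for imbalances
strictly below a threshold, an exponential estimate. Their proof is the only
one we know of. It obtains convergence from upper and lower bounds on the
optimal cost, the \L ojasiewicz inequality and conservation of energy. It
then shows that the Pontryagin system is hyperbolic and applies the Stable
Manifold Theorem. Hyperbolicity is a standard tool in turnpike theory (see,
e.g., \cite{TZ,SZ}). Another approach, for costs tracking a single target,
combines comparison trajectories with a bootstrap \cite{EGPZ}.

Here we prove the whole of \cite[Proposition 1]{GPS} in a simpler way. (A sign
and a scale factor in the printed Euler-Lagrange equations have to be
adjusted; see Remark \ref{rem_constants}.) The direct method gives a minimizer
$\Phi$, which solves an equation $\ddot\Phi=\nabla Q(\Phi)$. From then on
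optimality is not needed, and the argument rests on two lines of calculus.
First, the running cost $\ell(t)$ satisfies
\[
\Big|\frac{d}{dt}\,\ell^{3/2}\Big|\leq C\ell\in L^1(0,+\infty),
\]
so it tends to zero. Second, if the Hessian of $Q$ at the limit exceeds
$\mu^2$, the control $\psi=\dot\Phi$ satisfies, for large times,
\[
\frac{d}{dt}\left[e^{2\mu t}\,\psi\cdot\dot\psi\right]
\geq e^{2\mu t}\|\dot\psi+\mu\psi\|^2\geq 0,
\]
and two integrations give $\|\psi(t)\|\leq Ce^{-\mu t}$. No analyticity,
conservation of energy, dynamic programming or invariant manifold is involved.
As a complement, we show that exponential convergence holds for all initial
configurations if and only if neither head is exactly at its threshold.

The ingredients have classical ancestors. The first inequality is a variant of
Barb\u alat's lemma \cite{Bar}. Passing from finite action to convergence,
when the zeros of the potential are isolated, is standard for heteroclinic
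orbits \cite{Rab}. So is exponential convergence to nondegenerate zeros (see
\cite{AS} and \cite[section 1]{Smy}). Up to sign, $\psi\cdot\dot\psi$ is the
product of the time derivatives of the state and the adjoint state, which
Brock and Scheinkman \cite{BS} used as a Lyapunov function in optimal growth.
Our contribution is to reduce the theorem of \cite{GPS} to the two
inequalities above. No result of the cited papers is used in the proofs.

Section \ref{sec_model} recalls the model, and section \ref{sec_control}
treats the control problem. The main result is stated in subsection
\ref{sub_main}. Subsection \ref{sub_steady} deals with steady optima and
subsection \ref{sub_general} with general potentials. The two are combined in
subsection \ref{sub_proof}. Subsection \ref{sub_threshold} contains the
complement on the threshold, on which the main proof does not depend. The
direct method is carried out in the Appendix.

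\section{The model}
\label{sec_model}

We use the model of \cite{GPS}. A rigid body turns about a fixed axis with
angular velocity $\omega\neq0$. In a frame attached to the body, its imbalance
amounts to two given forces $F_1,F_2\in\mathbb{R}^2$, acting in two planes
orthogonal to the axis. The $i$-th plane contains a balancing head. This
consists of two masses $m_i>0$, at distance $r_i>0$ from the axis and at
angles $\alpha_i\pm\gamma_i\in\mathbb{T}\coloneqq\mathbb{R}/2\pi\mathbb{Z}$.
The head exerts the force
\[
B_i=2m_ir_i\omega^2\,w(\alpha_i,\gamma_i),\qquad
w(\alpha,\gamma)\coloneqq\cos\gamma\,(\cos\alpha,\sin\alpha).
\]
The imbalance indicator of a configuration
$\Phi=(\alpha_1,\gamma_1;\alpha_2,\gamma_2)\in\mathbb{T}^4$ is
\begin{equation}\label{G}
G(\Phi)\coloneqq\|B_1+F_1\|^2+\|B_2+F_2\|^2.
\end{equation}
We write $\hat G\coloneqq G-\min G$. The points of
$\mathscr{S}\coloneqq\operatorname{argmin}G$ are the \textit{steady optima}.
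For two points of a torus, $\|\Phi-\overline\Phi\|$ stands for their distance
in the flat metric.

\section{The control problem}
\label{sec_control}

Fix $\Phi_0\in\mathbb{T}^4$ and $\beta>0$. The \textit{state} is $\Phi(t)$,
the \textit{control} is $\psi(t)=\dot\Phi(t)$, and the cost is
\begin{equation}\label{J}
J(\Phi)\coloneqq\frac12\int_0^{\infty}
\left[\|\dot\Phi\|^2+\beta\hat G(\Phi)\right]dt.
\end{equation}
It is minimized over the set $\mathscr{A}$ of trajectories
$\Phi\in H^1_{loc}([0,+\infty);\mathbb{T}^4)$ with $\Phi(0)=\Phi_0$ and finite
cost.

\subsection{Statement of the main result}
\label{sub_main}

For $i=1,2$, put
\begin{equation}\label{constants}
c^i\coloneqq-\frac{F_i}{2m_ir_i\omega^2},\qquad
\beta_i\coloneqq\beta\,(2m_ir_i\omega^2)^2.
\end{equation}

\begin{proposition}[Gnuffi, Pighin and Sakamoto]\label{prop_main}
The following holds for the functional \eqref{J}.
\begin{enumerate}
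\item $J$ has a minimizer in $\mathscr{A}$.
\item Every minimizer $\Phi$ is $C^\infty$ and satisfies, for $i=1,2$,
\begin{equation}\label{EL}
\begin{cases}
\ddot\alpha_i=\beta_i\cos\gamma_i
\left[c^i_1\sin\alpha_i-c^i_2\cos\alpha_i\right]\\
\ddot\gamma_i=\beta_i\sin\gamma_i
\left[c^i_1\cos\alpha_i+c^i_2\sin\alpha_i-\cos\gamma_i\right]\\
\Phi(0)=\Phi_0,\quad\lim_{t\to+\infty}\dot\Phi(t)=0.
\end{cases}
\end{equation}
\item For every minimizer $\Phi$ there is $\overline\Phi\in\mathscr{S}$ such
that, as $t\to+\infty$,
\begin{equation}\label{limits}
\Phi(t)\to\overline\Phi,\qquad\dot\Phi(t)\to0,\qquad\hat G(\Phi(t))\to0.
\end{equation}
If moreover
\begin{equation}\label{threshold}
m_ir_i>\frac{\|F_i\|}{2\omega^2},\quad\text{that is, }\|c^i\|<1,
\quad\text{for }i=1,2,
\end{equation}
then there are $C,\mu>0$ such that, for all $t\geq0$,
\begin{equation}\label{exp}
\|\Phi(t)-\overline\Phi\|+\|\dot\Phi(t)\|+G(\Phi(t))\leq Ce^{-\mu t}.
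\end{equation}
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem_constants}
In \cite{GPS}, system \eqref{EL} is printed with $\beta$ in place of $\beta_i$
and with the opposite sign in the definition of $c^i$. That form belongs to
the normalized potentials $\frac\beta2\|w-c^i\|^2$ used in the proof there.
The indicator \eqref{G} leads instead to the constants \eqref{constants}. Our
argument works for arbitrary $\beta_i>0$ and $c^i\in\mathbb{R}^2$, so it
covers both conventions.
\end{remark}

\subsection{The steady problem}
\label{sub_steady}

The potential in \eqref{J} is the sum
$\frac\beta2\hat G=Q_1(\alpha_1,\gamma_1)+Q_2(\alpha_2,\gamma_2)$, where
\begin{equation}\label{Qi}
Q_i\coloneqq\frac{\beta_i}{2}
\Big[\|w-c^i\|^2-\min_{\mathbb{T}^2}\|w-c^i\|^2\Big]
=\frac{\beta_i}{2}\left[\cos^2\gamma-2c^i\cdot w\right]+\text{const}.
\end{equation}
We need two facts about its zeros, both also found in \cite{GPS}.

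\begin{lemma}\label{lemma_steady}
Let $i\in\{1,2\}$.
\begin{enumerate}
\item If $c^i\neq0$, then $Q_i$ has at most four zeros in $\mathbb{T}^2$.
\item If $\|c^i\|<1$, then at every zero of $Q_i$ we have $w=c^i$ and
\[
\nabla^2Q_i=\beta_i\operatorname{diag}\left(\|c^i\|^2,\,1-\|c^i\|^2\right).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The range of $w$ is the closed unit disc. Hence $Q_i=0$ exactly where $w=p$,
with $p$ the point of the disc nearest to $c^i$. If $c^i\neq0$, then
$p\neq0$. The equation $w=p$ then leaves two choices for $\alpha$, and each of
them determines $\cos\gamma$. This proves (1).

If $\|c^i\|<1$, then $p=c^i$. Where $w=c^i$, the Hessian of
$\frac12\|w-c^i\|^2$ is the Gram matrix of
\[
\partial_\alpha w=\cos\gamma\,(-\sin\alpha,\cos\alpha),\qquad
\partial_\gamma w=-\sin\gamma\,(\cos\alpha,\sin\alpha).
\]
This matrix is $\operatorname{diag}(\cos^2\gamma,\sin^2\gamma)$, and
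$\cos^2\gamma=\|w\|^2=\|c^i\|^2$.
\end{proof}

\subsection{General results}
\label{sub_general}

In this subsection, $Q:\mathbb{T}^n\to[0,+\infty)$ is any $C^\infty$ function
with nonempty zero set $\mathscr{Z}$. We set $M\coloneqq\max\|\nabla Q\|$ and
\[
K(\Phi)\coloneqq\int_0^\infty\Big[\frac12\|\dot\Phi\|^2+Q(\Phi)\Big]dt.
\]
The first statement is classical, and is proved in the Appendix.

\begin{proposition}\label{prop_exist}
Among the $H^1_{loc}$ trajectories starting from a given point, $K$ attains a
finite minimum. Every minimizer is $C^\infty$ on $[0,+\infty)$ and solves
\begin{equation}\label{Newton}
\ddot\Phi=\nabla Q(\Phi).
\end{equation}
\end{proposition}

The second statement contains all the asymptotic analysis.

\begin{proposition}\label{prop_asympt}
Let $\Phi$ solve \eqref{Newton} on $[0,+\infty)$, with $K(\Phi)<+\infty$.
\begin{enumerate}
\item As $t\to+\infty$, $\dot\Phi(t)\to0$ and $Q(\Phi(t))\to0$.
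\item If $\mathscr{Z}$ is finite, then $\Phi(t)$ converges to some
$\overline\Phi\in\mathscr{Z}$.
\item If in addition $\mu>0$ and $\nabla^2Q(\overline\Phi)-\mu^2I$ is positive
definite, then there is $C>0$ such that, for all $t\geq0$,
\[
\|\Phi(t)-\overline\Phi\|+\|\dot\Phi(t)\|+Q(\Phi(t))\leq Ce^{-\mu t}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\psi\coloneqq\dot\Phi$ and $\ell\coloneqq\frac12\|\psi\|^2+Q(\Phi)$.

\smallskip\noindent
\textit{Step 1} \ \textbf{The running cost tends to zero.}\\
By \eqref{Newton}, $\dot\ell=2\nabla Q(\Phi)\cdot\psi$. Since
$\|\psi\|\leq\sqrt{2\ell}$,
\[
\Big|\frac{d}{dt}\,\ell^{3/2}\Big|
=\frac32\sqrt{\ell}\,|\dot\ell|\leq3\sqrt2\,M\ell\in L^1(0,+\infty).
\]
So $\ell(t)$ has a limit as $t\to+\infty$. The limit is zero, because $\ell$
is integrable.

\smallskip\noindent
\textit{Step 2} \ \textbf{The state converges.}\\
Surround the points of $\mathscr{Z}$ by disjoint open balls. By compactness,
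$Q$ has a positive lower bound outside them. By Step 1, $\Phi(t)$ eventually
stays in their union, and by continuity it stays in one of them. The radii can
be taken arbitrarily small, so $\Phi(t)$ tends to the center $\overline\Phi$
of that ball.

\smallskip\noindent
\textit{Step 3} \ \textbf{Completing the square.}\\
Differentiating \eqref{Newton} gives $\ddot\psi=\nabla^2Q(\Phi)\psi$. Since
$\Phi(t)\to\overline\Phi$, for large $t$ we have
$\psi\cdot\ddot\psi\geq\mu^2\|\psi\|^2$, and therefore
\begin{align*}
\frac{d}{dt}\left[e^{2\mu t}\,\psi\cdot\dot\psi\right]
&=e^{2\mu t}\left[\|\dot\psi\|^2+2\mu\,\psi\cdot\dot\psi
+\psi\cdot\ddot\psi\right]\\
&\geq e^{2\mu t}\|\dot\psi+\mu\psi\|^2\geq0.
\end{align*}
Thus the continuous function $e^{2\mu t}\,\psi\cdot\dot\psi$ is bounded below
on $[0,+\infty)$, say by $-\mu A^2$ with $A>0$. As $\psi$ tends to zero, for
all $t\geq0$ we get
\[
\|\psi(t)\|^2=-2\lim_{T\to+\infty}\int_t^T\psi\cdot\dot\psi\,ds
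\leq2\mu A^2\int_t^\infty e^{-2\mu s}ds=A^2e^{-2\mu t}.
\]
Finally,
$\|\Phi(t)-\overline\Phi\|\leq\int_t^\infty\|\psi\|\,ds
\leq\frac A\mu e^{-\mu t}$ and
$Q(\Phi(t))\leq M\|\Phi(t)-\overline\Phi\|$.
\end{proof}

\subsection{Proof of Proposition \ref{prop_main}}
\label{sub_proof}

\begin{proof}
Take $Q=\frac\beta2\hat G=Q_1+Q_2$, so that $K=J$.

\smallskip\noindent
\textit{Step 1} \ \textbf{Proof of (1) and (2).}\\
Existence and smoothness are given by Proposition \ref{prop_exist}.
Differentiating \eqref{Qi} turns \eqref{Newton} into the equations in
\eqref{EL}. The condition at infinity follows from Proposition
\ref{prop_asympt} (1).

\smallskip\noindent
\textit{Step 2} \ \textbf{Proof of \eqref{limits}.}\\
If $c^i=0$, then $Q_i=\frac{\beta_i}2\cos^2\gamma_i$ does not depend on
$\alpha_i$. In that case $\ddot\alpha_i=0$ and $\dot\alpha_i\to0$, so
$\alpha_i$ is constant. Delete every such $\alpha_i$ from the list of
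variables. The remaining $n\leq4$ angles solve \eqref{Newton} with the same
finite cost, $Q$ being now a function on $\mathbb{T}^n$. There $Q$ has
finitely many zeros: a head with $c^i=0$ must have $\gamma_i=\pm\frac\pi2$,
and Lemma \ref{lemma_steady} (1) applies to a head with $c^i\neq0$. Parts (1)
and (2) of Proposition \ref{prop_asympt} yield \eqref{limits}.

\smallskip\noindent
\textit{Step 3} \ \textbf{Proof of \eqref{exp}.}\\
Assume \eqref{threshold}. By Lemma \ref{lemma_steady} (2), $\min G=0$, so
$G=2Q/\beta$. By the same lemma, the Hessian of $Q$ at the limit, in the
remaining variables, is diagonal. Its entries are $\beta_i(1-\|c^i\|^2)$ for
$i=1,2$, and $\beta_i\|c^i\|^2$ for those $i$ with $c^i\neq0$. They are all
positive, so Proposition \ref{prop_asympt} (3) gives \eqref{exp}.
\end{proof}

\subsection{The role of the threshold}
\label{sub_threshold}

The proof above also tells us what happens when \eqref{threshold} fails.
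Define
\[
\lambda(\rho)\coloneqq
\begin{cases}
1&\text{if }\rho=0,\\
\min\{\rho^2,1-\rho^2\}&\text{if }0<\rho<1,\\
\rho-1&\text{if }\rho>1.
\end{cases}
\]

\begin{proposition}\label{prop_threshold}
Let $c^i$ and $\beta_i$ be as in \eqref{constants}.
\begin{enumerate}
\item Suppose $\|c^1\|\neq1$ and $\|c^2\|\neq1$, and let
\[
0<\mu<\min_{i=1,2}\sqrt{\beta_i\,\lambda(\|c^i\|)}.
\]
Then every minimizer of $J$ satisfies \eqref{exp} with $\hat G$ in place of
$G$. The constant $C$ may depend on $\mu$ and on the minimizer.
\item Suppose $\|c^i\|=1$ for some $i$. Then there is $\Phi_0$ such that every
minimizer of $J$ satisfies
\[
\|\dot\Phi(t)\|\geq\sqrt{\beta_i}\,\Big(1+t\sqrt{\beta_i/2}\Big)^{-2}
\qquad\text{for all }t\geq0.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Step 1} \ \textbf{Proof of (1).}\\
If $\|c^i\|>1$, the zeros of $Q_i$ have $w=c^i/\|c^i\|$, whence
$\sin\gamma=0$. At such points $\partial^2_\alpha w=\partial^2_\gamma w=-w$
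and $\partial_\alpha\partial_\gamma w=0$. By \eqref{Qi},
\[
\nabla^2Q_i=\beta_i\operatorname{diag}\left(\|c^i\|,\,\|c^i\|-1\right).
\]
Together with Lemma \ref{lemma_steady} (2), this shows that the least
eigenvalue of $\nabla^2Q$ at the limit, in the variables kept in subsection
\ref{sub_proof}, is $\min_i\beta_i\lambda(\|c^i\|)$. Now apply Proposition
\ref{prop_asympt} (3).

\smallskip\noindent
\textit{Step 2} \ \textbf{Proof of (2).}\\
Write $c^i=(\cos a,\sin a)$ and let the $i$-th head start from
$(a,\frac\pi2)$. Denote by $(\alpha,\gamma)$ its motion along a minimizer. The
motion $(a,\tilde\gamma)$, with
$\tilde\gamma\coloneqq\operatorname{dist}(\gamma,\pi\mathbb{Z})$, has the same
initial value. It satisfies $|\dot{\tilde\gamma}|\leq|\dot\gamma|$ almost
everywhere, and
\[
\|w(a,\tilde\gamma)-c^i\|=1-|\cos\gamma|\leq\|w(\alpha,\gamma)-c^i\|.
\]
Substituting it for $(\alpha,\gamma)$ lowers $J$ by at least
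$\frac12\int_0^\infty\dot\alpha^2\,dt$. Hence $\alpha\equiv a$.

Set $y\coloneqq1-\cos\gamma$, so that $Q_i=\frac{\beta_i}2y^2$ along the
motion. The quantity $\dot\gamma^2-\beta_iy^2$ is constant by \eqref{EL}, and
tends to zero by \eqref{limits}. Therefore $|\dot\gamma|=\sqrt{\beta_i}\,y$.
Since $\sin^2\gamma\leq2y$, it follows that
$|\dot y|\leq\sqrt{2\beta_i}\,y^{3/2}$. As $y(0)=1$, we obtain
$y(t)^{-1/2}\leq1+t\sqrt{\beta_i/2}$ as long as $y$ is positive. This bound
prevents $y$ from vanishing, so it holds for all $t\geq0$, and (2) follows.
\end{proof}

\section{Conclusions and perspectives}

The stabilization theorem of \cite{GPS} follows from the direct method, a
$2\times2$ Gram matrix and two differential inequalities. The asymptotic part
of the argument applies to every finite cost solution of the Euler-Lagrange
equations, optimal or not. It also shows that heads strictly above their
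threshold, which cannot cancel the imbalance, do not spoil exponential
convergence to a steady optimum.

As in \cite{GPS}, the constant $C$ in \eqref{exp} is not explicit. To compute
it, one would have to bound the time after which $\Phi(t)$ stays in the region
where $\nabla^2Q\geq\mu^2I$. The algebraic decay bound for general analytic
potentials and the value iteration algorithm of \cite{GPS} are separate from
the main result, and have not been revisited here.

\section*{Appendix. Proof of Proposition \ref{prop_exist}}

We lift trajectories to $\mathbb{R}^n$ and regard $Q$ as a periodic function.
Let $\Phi_0$ be the initial point.

\begin{proof}
\textit{Step 1} \ \textbf{Existence.}\\
Going along a segment to a zero of $Q$ and resting there has finite cost. So
the velocities of a minimizing sequence $\{\Phi^m\}$ are bounded in
$L^2((0,+\infty);\mathbb{R}^n)$. Along a subsequence, they converge weakly to
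some $\psi$. Then, for every $t\geq0$,
\[
\Phi^m(t)=\Phi_0+\int_0^t\dot\Phi^m\,ds\ \longrightarrow\
\Phi_0+\int_0^t\psi\,ds\eqqcolon\Phi(t).
\]
Weak lower semicontinuity of the $L^2$ norm and Fatou's lemma give
$K(\Phi)\leq\liminf_mK(\Phi^m)$. Thus $\Phi$ is a minimizer.

\smallskip\noindent
\textit{Step 2} \ \textbf{Equation and regularity.}\\
Let $\Phi$ be any minimizer and let
$v\in C^\infty_c((0,+\infty);\mathbb{R}^n)$. Then
\[
0=\frac{d}{d\varepsilon}K(\Phi+\varepsilon v)\Big|_{\varepsilon=0}
=\int_0^\infty\left[\dot\Phi\cdot\dot v+\nabla Q(\Phi)\cdot v\right]dt,
\]
which is \eqref{Newton} in the sense of distributions. The right-hand side of
\eqref{Newton} is continuous on $[0,+\infty)$, so $\Phi$ is $C^2$ there. By
induction on the order of the derivatives, $\Phi$ is $C^\infty$.
\end{proof}

\end{document}
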